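\documentclass[a4paper,12pt,oneside]{amsart}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Random walks at ladder epochs and the Lindley process]
{On random walks stopped at independent ladder epochs and the Lindley process: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In their work on the multidimensional Lindley process, Cygan and Kloas found the asymptotics of $\p(Z_\tau=x)$, where $(Z_n)$ is a centred, irreducible and aperiodic random walk on $\Z$ of finite range and $\tau$ is the first ladder epoch of an independent, oscillating and asymptotically stable random walk. We prove their theorem by one application of dominated convergence. The only inputs are Gnedenko's local limit theorem and the regular variation of $\p(\tau>n)$, and a finite fourth moment can replace finite range. The same proof covers periodic walks if the tail of $\tau$ is equidistributed modulo the period, and we show that this condition is necessary. We also include direct proofs of their two recurrence theorems.
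\end{abstract}

\maketitle

\section{Introduction}

Consider a random walk $S_n=Y_1+\dots+Y_n$ whose increments are independent copies of an integer-valued random variable $Y$. It drives the Lindley process (LP)
\begin{align}\label{LP}
W_0=w_0\in\mathbb{N}_0,\qquad W_n=\max\{W_{n-1}-Y_n,0\},\quad n\ge1,
\end{align}
which describes waiting times in a queue with one server. When $w_0=0$, the zeros of $(W_n)$ are the weak ascending ladder epochs of $(S_n)$. If a second random walk $(Z_n)$ runs alongside the queue, then recurrence of the pair $(W_n,Z_n)$ is decided by the positions of $(Z_n)$ at these epochs.

This led \textsc{Cygan and Kloas} \cite{CK} to study $Z_\tau$, where $\tau=\min\{n\ge1:S_n>0\}$. They take $(S_n)$ oscillating and asymptotically stable with $\p(S_n>0)\to\rho\in(0,1)$, and $(Z_n)$ centred, of finite range and independent of $(S_n)$. Their main result \cite[Theorem 2.1]{CK} is
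\begin{align}\label{CK}
\p(Z_\tau=x)\sim\frac{C(\rho)}{|x|^{2\rho+1}\ell(x^2)},\quad |x|\to\infty,
\qquad
C(\rho)=\frac{\rho(2\sigma^2)^\rho\,\Gamma(\rho+\frac12)}{\sqrt\pi\,\Gamma(\rho)\Gamma(1-\rho)}.
\end{align}
Here $\sigma^2=\e Z_1^2$, and $\ell$ is the slowly varying function in the tail of $\tau$, see \eqref{tail}. Their proof adapts a method of \textsc{Bendikov and Cygan} \cite{BC}. It cuts the series $\sum_n\p(Z_n=x)\p(\tau=n)$ at $n=|x|^{5/3}$ and estimates three sums. For this it uses the local limit theorem for ladder epochs of \textsc{Vatutin and Wachtel} \cite{VW}, a local central limit theorem with a remainder term, the Gaussian upper bound of \textsc{Alexopoulos} \cite{Al}, Karamata's theorem and Potter's bounds.

Our proof needs none of these five results and does not split the series. We write $\tau$ as a function of a uniform variable. The series then becomes an integral with respect to Lebesgue measure in which the masses $\p(\tau=n)$ no longer appear. After rescaling, the integrand converges pointwise by Gnedenko's theorem, and Markov's inequality provides a majorant. The largest saving is the theorem of Vatutin and Wachtel, which rests on the local theory of random walks conditioned to stay positive. We use only the classical asymptotics of $\p(\tau>n)$, which serve to define $\ell$.

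Formula \eqref{CK} requires arithmetic hypotheses, and they are implicit in \cite{CK}. The proof there treats $(Z_n)$ as irreducible and aperiodic, and it uses the local formula \eqref{local} for $\tau$, which fails for some periodic walks $(S_n)$. We need irreducibility and \emph{either one} of the other two properties. More generally, it is enough that the tail of $\tau$ be equidistributed modulo the period of $(Z_n)$. This condition is also necessary, so the proof covers every case in which the statement of \cite[Theorem 2.1]{CK} is true.

The devices that we combine are known. Quantile functions and the inversion of regularly varying functions are standard, see \textsc{Bingham, Goldie and Teugels} \cite[Sec.~1.5]{BGT}. So is bounding a point probability by cutting the walk into two halves, see \textsc{Lawler and Limic} \cite[Sec.~2.4]{LL}. \textsc{Bloznelis} \cite[Lemma 1]{Bl} uses this for randomly stopped sums with power law summands. Tail asymptotics of the random time are a main ingredient in the work of \textsc{Bendikov, Cygan and Trojan} \cite{BCT}, who obtain local estimates related to \eqref{CK} for subordinators given by Bernstein functions. Finally, \eqref{CK} is a local relative of the lemma of \textsc{Breiman} \cite{Br} on tails of products. For the corresponding statement about tails of stopped walks see \textsc{Basrak, Milin\v{c}evi\'c and Molchanov} \cite{BMM}.

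Section \ref{sec2} contains the proof of \eqref{CK}, which consists of Theorem \ref{main} and Corollary \ref{cor}, and then the proof that the arithmetic condition is necessary. In Section \ref{sec3} we return to the LP and obtain the recurrence results \cite[Theorems 3.5 and 3.7]{CK} directly. The methods in that section are those of \textsc{Loynes} \cite{Lo} and of \textsc{Peign\'e and Woess} \cite{PW}.

\medskip
\noindent\textit{Notation.}
The relation $f\sim g$ means that $f/g\to1$. A positive function $f$ is regularly varying of index $\gamma$ if $f(ts)/f(s)\to t^\gamma$ as $s\to\infty$, for each $t>0$. The letter $C$ without an argument stands for constants that depend only on the law of $Z_1$. All random walks start at $0$.

\section{Random walks at a heavy-tailed time}\label{sec2}

We begin with the facts about ladder epochs that enter the statement. As in \cite{CK,VW}, let $(\alpha,\beta)$ belong to
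\[
\{0<\alpha<1,\ |\beta|<1\}\cup\{1<\alpha<2,\ |\beta|\le1\}\cup\{\alpha\in\{1,2\},\ \beta=0\}.
\]
We write $Y\in D(\alpha,\beta)$ if $S_n/c_n$ converges, for some constants $c_n>0$, to a stable law of index $\alpha$ and skewness $\beta$ with no shift. Then $(S_n)$ oscillates and $\p(S_n>0)$ has a limit $\rho\in(0,1)$. By the theorem of \textsc{Rogozin} \cite{Ro}, see \cite[(15)]{VW}, there is a slowly varying function $\ell$ such that the first strict ascending ladder epoch satisfies
\begin{align}\label{tail}
\p(\tau>n)\sim\frac{1}{\Gamma(\rho)\Gamma(1-\rho)\,n^\rho\ell(n)},\quad n\to\infty.
\end{align}
The proof in \cite{CK} starts from the stronger relation
\begin{align}\label{local}
\p(\tau=n)\sim\frac{\rho}{\Gamma(\rho)\Gamma(1-\rho)\,n^{\rho+1}\ell(n)},\quad n\to\infty.
\end{align}
By \cite[Theorem 10]{VW}, it holds if $\e S_\tau=\infty$ or if $(S_n)$ is aperiodic on the subgroup of $\Z$ that it generates.

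Next, let $(Z_n)$ be a centred random walk on $\Z$ with $\sigma^2=\e Z_1^2<\infty$, and put $p_n(x)=\p(Z_n=x)$. Suppose that it is \emph{irreducible}, that is, the support of $Z_1$ generates $\Z$. Its \emph{period} is the largest integer $h$ such that $Z_1\in a+h\Z$ a.s.\ for some $a\in\Z$, and the walk is \emph{aperiodic} if $h=1$. Irreducibility gives $\gcd(a,h)=1$. All congruences below are modulo $h$, so they can be ignored when $h=1$. Clearly $p_n(x)=0$ unless $x\equiv na$. Gnedenko's local limit theorem \cite[\S49]{GK} states that, as $n\to\infty$,
\begin{align}\label{LLT}
\sup_{x\equiv na}\Big|\sqrt n\,p_n(x)-h\,g\Big(\frac{x}{\sqrt n}\Big)\Big|\to0,
\qquad\text{where } g(y)=\frac{e^{-y^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}.
\end{align}
In the following theorem $\tau$ need not be a ladder epoch.

\begin{theorem}\label{main}
Let $(Z_n)$ be a centred irreducible random walk on $\Z$ with period $h$ and $\e Z_1^4<\infty$. Let $\tau$ be a positive integer-valued random variable, independent of $(Z_n)$, such that $\p(\tau>t)$ is regularly varying of index $-\rho$, where $0<\rho<1$. If $h>1$, assume also that
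\begin{align}\label{equi}
\p(\tau>t,\ \tau\equiv r)\sim h^{-1}\,\p(\tau>t),\quad t\to\infty,\quad\text{for every residue } r.
\end{align}
Then
\begin{align}\label{result}
\p(Z_\tau=x)\sim c_\rho\,\frac{\p(\tau>x^2)}{|x|},\quad |x|\to\infty,
\qquad c_\rho=\frac{\rho(2\sigma^2)^\rho\,\Gamma(\rho+\frac12)}{\sqrt\pi}.
\end{align}
\end{theorem}

\begin{proof}
It suffices to fix $r$ and let $|x|\to\infty$ along $x\equiv ra$. For such $x\ne0$ we have $p_n(x)=0$ unless $n\ge1$ and $n\equiv r$. For $t\ge0$ and $u>0$ put
\[
T(t)=\p(\tau>t,\ \tau\equiv r),\qquad Q(u)=\min\{n\in\mathbb{N}_0:T(n)\le u\}.
\]
The function $T$ is regularly varying of index $-\rho$, and $Q(u)>t$ if and only if $u<T(t)$. For $n\ge1$, the set where $Q=n$ is therefore an interval of length $\p(\tau=n)$ if $n\equiv r$, and it is empty otherwise. By independence,
\begin{align}\label{quantile}
\p(Z_\tau=x)=\int_0^\infty p_{Q(u)}(x)\dd u.
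\end{align}
Substitute $u=vT(x^2)$ and write $N=N(x,v)=Q(vT(x^2))$. This gives
\begin{align}\label{integral}
\frac{|x|\,\p(Z_\tau=x)}{T(x^2)}=\int_0^\infty|x|\,p_N(x)\dd v,
\end{align}
where, for every $t>0$,
\begin{align}\label{switch}
N>tx^2\quad\Longleftrightarrow\quad v<T(tx^2)/T(x^2).
\end{align}

\smallskip
\noindent\textit{The pointwise limit.}
The ratio in \eqref{switch} tends to $t^{-\rho}$. Taking $t$ on either side of $v^{-1/\rho}$, we see that $N/x^2\to v^{-1/\rho}$ for each $v>0$. In particular $N\to\infty$, and $N\equiv r$ as soon as $N\ge1$. Hence \eqref{LLT} yields
\[
|x|\,p_N(x)=\frac{|x|}{\sqrt N}\cdot\sqrt N\,p_N(x)\to h\,y\,g(y),\qquad\text{where } y=v^{1/(2\rho)}.
\]

\smallskip
\noindent\textit{The majorant.}
By \eqref{LLT}, $p_m(z)\le C(m+1)^{-1/2}$ for all $m\ge0$ and $z\in\Z$. For $n\ge1$ write $Z_n=A+B$, where $A=Z_{\lfloor n/2\rfloor}$. If $Z_n=x$, then one of the independent variables $A$, $B$ has modulus at least $|x|/2$. Conditioning on that variable, we get
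\[
p_n(x)\le Cn^{-1/2}\big(\p(|A|\ge|x|/2)+\p(|B|\ge|x|/2)\big).
\]
We have $\e|Z_m|\le\sigma\sqrt m$ and $\e Z_m^4=m\e Z_1^4+3m(m-1)\sigma^4\le Cm^2$. Markov's inequality with these two moments gives
\begin{align}\label{bound}
|x|\,p_n(x)\le C\min\{1,(n/x^2)^{3/2}\},\qquad n\ge0,\ x\ne0,
\end{align}
the case $n=0$ being trivial.

To bound $N$, let $f(s)=sT(s)$. Since $f(2s)/f(s)\to2^{1-\rho}>1$, there is $s_0>0$ such that $f(2s)\ge f(s)$ for $s\ge s_0$. If $s_0\le w\le s$, then doubling $w$ until it lies in $[s,2s)$ shows that $f(w)\le2sT(s)=2f(s)$. If $w<s_0$, then $f(w)\le s_0=f(s_0)/T(s_0)$. Thus $f(w)\le Kf(s)$ whenever $w\le s$ and $s\ge s_0$, with $K=2/T(s_0)$. In other words,
\begin{align}\label{doubling}
T(ts)/T(s)\le K/t,\qquad 0<t\le1,\ s\ge s_0.
\end{align}
For $x^2\ge s_0$ and $v\ge K$, the choice $t=K/v$ in \eqref{switch} now gives $N/x^2\le K/v$. By \eqref{bound}, the integrand in \eqref{integral} is at most $C\min\{1,(K/v)^{3/2}\}$ for all $v>0$.

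\smallskip
This function is integrable, so by dominated convergence \eqref{integral} tends to
\[
h\int_0^\infty v^{1/(2\rho)}g\big(v^{1/(2\rho)}\big)\dd v
=2h\rho\int_0^\infty y^{2\rho}g(y)\dd y=h\,c_\rho .
\]
Since $hT(x^2)\sim\p(\tau>x^2)$, this is \eqref{result}.
\end{proof}

\begin{corollary}[{\cite[Theorem 2.1]{CK}}]\label{cor}
Let $Y\in D(\alpha,\beta)$ and let $\tau$ be the first strict ascending ladder epoch of $(S_n)$. Let $(Z_n)$ be a centred irreducible random walk on $\Z$, independent of $(S_n)$, which has finite range or merely $\e Z_1^4<\infty$. Then \eqref{CK} holds under condition \eqref{equi}. In particular, it holds if $(Z_n)$ is aperiodic, and it holds for any period if \eqref{local} is satisfied.
\end{corollary}

\begin{proof}
Inserting \eqref{tail} into \eqref{result} gives \eqref{CK}. Condition \eqref{equi} is trivial for $h=1$. Under \eqref{local} we have $\p(\tau=n+1)\sim\p(\tau=n)=o(\p(\tau>n))$. Shifting the index of summation by one then shows that the left sides of \eqref{equi} for $r$ and $r+1$ differ by $o(\p(\tau>t))$. These $h$ quantities add up to $\p(\tau>t)$, so \eqref{equi} follows.
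\end{proof}

This completes the proof of \eqref{CK}. The rest of the section shows that the arithmetic hypotheses lose nothing. Irreducibility is needed, because otherwise $Z_\tau$ stays in a proper subgroup of $\Z$. Periodicity is a further obstruction.

\begin{example}
Let $(S_n)$ be the simple symmetric random walk. Then $\tau$ is odd, so \eqref{local} fails. If $(Z_n)$ is also simple and symmetric, then $Z_\tau$ is odd and \eqref{CK} fails as well. If instead $Z_1$ is uniform on $\{-1,0,1\}$, then \eqref{CK} holds by Corollary \ref{cor}.
\end{example}

\begin{proposition}
Under the other assumptions of Theorem \ref{main}, relation \eqref{result} implies \eqref{equi}.
\end{proposition}

\begin{proof}
Fix $r$, define $T$ and $Q$ as above, and let $H(t)=\p(\tau>t)$. Identity \eqref{quantile} and the bound \eqref{bound} did not use \eqref{equi}. Given $s_k\to\infty$, consider the non-increasing functions $q_k(v)=Q(vH(s_k))/s_k$. They satisfy
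\begin{align}\label{switch2}
q_k(v)>t\quad\Longleftrightarrow\quad v<T(ts_k)/H(s_k).
\end{align}
Now $T\le H$, and $H$ is regularly varying of index $-\rho$, so it obeys an estimate of the form \eqref{doubling}. Hence $\limsup_k q_k(v)\le v^{-1/\rho}$, and $q_k(v)\le K/v$ for $v\ge K$ and large $k$. By Helly's theorem we may pass to a subsequence along which $q_k\to q$ pointwise.

For $y>0$ choose $x_k\equiv ra$ with $x_k\sim y\sqrt{s_k}$. By \eqref{quantile},
\[
\frac{x_k\,\p(Z_\tau=x_k)}{H(s_k)}=\int_0^\infty x_k\,p_{s_kq_k(v)}(x_k)\dd v .
\]
Apply \eqref{result} on the left and dominated convergence on the right. Where $q(v)=0$ the integrand tends to $0$ by \eqref{bound}, and elsewhere \eqref{LLT} applies. We obtain
\[
c_\rho\,y^{-2\rho}=h\int_{\{q>0\}}\frac{y}{\sqrt{q(v)}}\,g\Big(\frac{y}{\sqrt{q(v)}}\Big)\dd v,\qquad y>0.
\]
The function $q_*(v)=(hv)^{-1/\rho}$ satisfies the same identity. Up to the factor $hy/(\sigma\sqrt{2\pi})$, the right side is the Laplace transform, at $y^2/(2\sigma^2)$, of the image under $1/q$ of the measure $q(v)^{-1/2}\dd v$ on $\{q>0\}$. By uniqueness of Laplace transforms, the sets $\{q>t\}$ and $\{q_*>t\}$ have the same length for every $t>0$. As $q$ is non-increasing, $q=q_*$. Taking $t=1$ in \eqref{switch2} and $v$ on either side of $1/h$, we find that $T(s_k)/H(s_k)\to1/h$. Every sequence $s_k\to\infty$ has such a subsequence, which proves \eqref{equi}.
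\end{proof}

\section{Recurrence of Lindley processes}\label{sec3}

Let the increments $Y_n$ now take values in $\Z^d$, and put $F_n(x)=\max\{x-Y_n,0\}$, with maxima taken in each coordinate. The LP started at $x$ is $W_n=F_n\circ\dots\circ F_1(x)$. Reversing the order of $Y_1,\dots,Y_n$ shows that $W_n$ has the same law as
\begin{align}\label{backward}
F_1\circ\dots\circ F_n(x)=\max\{0,-S_1,\dots,-S_{n-1},x-S_n\}.
\end{align}
This classical identity follows by induction on $n$, cf.\ \textsc{Feller} \cite[Ch.~VI, Sec.~9]{Fe}.

\subsection*{An LP paired with a random walk}

Let $(S_n,Z_n)$ be a random walk on $\Z^2$ and let $(W_n)$ be given by \eqref{LP} with $w_0=0$. The next result is \cite[Theorem 3.5]{CK}, where in cases 2 and 3 the walk $(Z_n)$ is symmetric and of finite range. For case 1 we repeat the argument given there. In the other cases we count visits to the origin by means of \eqref{backward}, as is done in \cite{PW}.

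\begin{theorem}
The origin is a recurrent state of $(W_n,Z_n)$ under any of the following assumptions.
\begin{enumerate}
\item[1.] $(W_n)$ is positive recurrent and $(Z_n)$ is centred.
\item[2.] $Y\in D(\alpha,\beta)$ with $\rho>1/2$, and $(Z_n)$ is centred, has finite variance and is independent of $(S_n)$.
\item[3.] $(W_n)$ is null recurrent, $\e Y^2<\infty$, and $(Z_n)$ is as in case 2.
\end{enumerate}
\end{theorem}

\begin{proof}
In case 1, the values of $(Z_n)$ at the successive zeros of $(W_n)$ form a random walk. The return time of $(W_n)$ to $0$ has finite mean, so by Wald's identity the steps of this walk are integrable and centred. Such a walk is recurrent by the theorem of \textsc{Chung and Fuchs} \cite{CF}.

For the other cases let $\tau^-=\min\{n\ge1:S_n\le0\}$. By \eqref{backward},
\[
\p(W_n=0)=\p(S_1\ge0,\dots,S_n\ge0)\ge\p(\tau^->n).
\]
In case 2 we have $\p(\tau^->n)\sim n^{\rho-1}\ell(n)$. In case 3 the variable $Y$ is centred and non-degenerate, so $\p(\tau^->n)\sim cn^{-1/2}$ with $c>0$. Both facts are classical, see \cite[(15) and (18)]{VW}. The claim is clear if $Z_1=0$ a.s. Otherwise we divide $(Z_n)$ by an integer to make it irreducible, and \eqref{LLT} gives $p_{hn}(0)\sim c'n^{-1/2}$ with $c'>0$. In both cases $\sum_n\p(W_{hn}=0)\,p_{hn}(0)=\infty$. By independence, the expected number of visits to the origin is infinite.
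\end{proof}

\subsection*{An LP with positive recurrent coordinates}

The last result is \cite[Theorem 3.7]{CK}, which is proved there with the theory of locally contractive stochastic dynamical systems. On the lattice, the backward construction of \cite{Lo} gives all of it. The coordinates may be dependent.

\begin{theorem}
Let $(W_n)$ be an LP on $\mathbb{N}_0^d$. Assume for each $i$ that $\p(Y^i>0)>0$ and that $(W^i_n)$ is positive recurrent. Then, almost surely, $F_1\circ\dots\circ F_n(x)\to U=\sup_{k\ge0}(-S_k)$ for every $x\in\mathbb{R}^d$. The law $\nu$ of $U$ is the only invariant probability measure of $(W_n)$. Its support is the only essential (closed and irreducible) class, and this class is positive recurrent.
\end{theorem}

\begin{proof}
The first weak ascending ladder epoch of $(S^i_n)$ has finite mean, so $S_n^i\to\infty$ a.s.\ by \cite[Ch.~XII, Sec.~2]{Fe}. Hence $U$ is finite, and for each $x$ the right side of \eqref{backward} equals $U$ for all large $n$. Consequently the law of $W_n$ tends to $\nu$ in total variation from every starting point. It follows that $\nu$ is invariant and that every invariant probability measure equals $\nu$.

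The support $L$ of $\nu$ is closed for the chain, by invariance. The convergence shows that each point of $L$ can be reached from every state. So $L$ is irreducible and lies in every non-empty closed set, which makes it the only essential class. It carries an invariant probability measure and is therefore positive recurrent.
\end{proof}

\end{document}
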